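\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tr}{\theta^\circ}
\newcommand{\asc}{\xrightarrow{\textup{a.s.}}}
\DeclareMathOperator{\osc}{osc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\title{Exact Learning Laws Under Communication Trends With Undiscussed Hypotheses and Individual Topics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kayaalp, Bordignon, and Sayed studied agents who exchange a single belief entry per round, on a common i.i.d.\ trending hypothesis. They proved that a wrong hypothesis discussed with positive probability is rejected as fast as under full information sharing. We remove the positivity condition and the common trend. We find the exact asymptotics of every belief, and a necessary and sufficient condition for learning. A hypothesis that is never discussed can be rejected even by an agent who has no data against it. The belief then decays as $1/i$ in the time $i$, with a constant given by a hitting time of the random walk on the network. These laws hold when each agent picks its own topic, possibly depending on the past, provided that all agents use the same conditional distribution. That proviso is sharp. For independent topics with full support, the full-sharing rate holds for all likelihoods if and only if the topic distributions coincide. With unequal distributions, the whole network can reject the truth with probability arbitrarily close to one.
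\end{abstract}

\begin{IEEEkeywords}
social learning, partial information sharing, trending topics, learning rate, hitting times
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} non-Bayesian social learning, networked agents identify an unknown state by alternating a private Bayesian update with an average of their neighbors' beliefs \cite{jad,nedic,lalitha}. The classical rules need a whole probability vector to cross every link in every round. A conversation, or a short packet, carries much less.

Kayaalp, Bordignon, and Sayed \cite{kbs} proposed a rule in which one number is enough. A trending hypothesis is drawn in each round, all agents report their beliefs on it, and each listener fills the remaining entries with its own beliefs. Their main theorem says that a wrong hypothesis with positive probability of trending is rejected at the full-sharing rate. Learning follows when every wrong hypothesis has positive probability.

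This leaves two questions. The first concerns the hypotheses that nobody brings up. The theorem gives no rate for them, and its condition for learning is only sufficient. The second concerns coordination: all agents must pick the same topic, independently of the past. Agent-dependent topics and Markovian trends are both posed as extensions in \cite[Sec.~VII]{kbs}. We address both questions without changing the update rule.\\

\noindent\textbf{Contributions.}
\begin{itemize}
\item We give the exponent of every wrong hypothesis, discussed or not (Theorem~\ref{th:rate}). Topics may differ across agents and depend on the history, as long as their conditional law is common. The main theorem of \cite{kbs} is a special case.
\item We resolve the cases in which this exponent is zero (Theorem~\ref{th:silent}). Either the belief has a positive limit, or it decays as $1/i$ with an exact constant given by a hitting time. This yields a necessary and sufficient condition for learning (Corollary~\ref{cor:iff}), which is new already in the model of \cite{kbs}.
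\item For agents with different topic distributions we prove a dichotomy. Either the network learns, at an explicit rate with hypothesis-dependent centralities, or the smallest belief on the truth tends to zero (Theorem~\ref{th:hetero}). It follows that a common law is necessary for the full-sharing rate (Corollary~\ref{cor:sharp}).
\item We show that the second alternative occurs, even though every agent discusses every hypothesis and chooses its topics independently of the data (Theorem~\ref{th:fail}).
\end{itemize}

\section{Related Work}

\noindent\textbf{Partial information sharing}: Sharing a fixed hypothesis, with uniform filling of the other entries, was analyzed in \cite{bms}. The closest precedent for our Theorem~\ref{th:silent} is the work of Cirillo \emph{et al.} \cite{cirillo}. They treat one fixed topic and a different memory-based filling rule, and assume that the true likelihood is not a mixture of the distinguishable ones. They identify the limiting beliefs through a ``network confusion ratio,'' and find that under truth sharing one agent with no confusion is enough for learning. Our limits in Theorem~\ref{th:silent}(b) and (c) have the form of theirs, and the confusion ratio is their notion. Their Theorems 1 and 2 do not cover changing topics and give no rates.\\

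\noindent\textbf{Other rules with limited communication}: Compressed beliefs are studied in \cite{toghani}. Rao and Vyavahare \cite{rao} combine one-entry messages with a minimum rule and allow independent topics. With stored estimates of the neighbors' beliefs, they state an exponent at least as large as the largest local divergence. That exponent belongs to a different algorithm, in which every hypothesis is shared. Our subject is the geometric rule of \cite{kbs}.\\

\noindent\textbf{Random networks}: Social learning with random combination matrices is treated in \cite{inan,parasnis,bajovic}. There one matrix acts on all hypotheses. Here each hypothesis has its own matrix, so the normalizing constants do not cancel in log-belief ratios. Our auxiliary Lemma~\ref{lem:linear} is a history-dependent version of the law of large numbers in \cite{inan}.\\

\noindent\textbf{Proof techniques}: The network loss in Lemma~\ref{lem:norm} comes from \cite{kbs}, where it is shown to be a supermartingale for a shared trend. We also use the size of its decrements, an idea related to the forecast argument of \cite{jad}. The $1/i$ law is proved with the Lyapunov function of Lotka--Volterra systems \cite{goh} and the Robbins--Siegmund theorem \cite{rs}.\\

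\noindent\textbf{Notation.} Dropping the agent index gives the column vector over agents, and logarithms act entrywise. We write $\|z\|=\max_k|z_k|$ and $\osc z=\max_kz_k-\min_kz_k$. The all-ones vector is $\one$, and $\I$ is an indicator. For a pmf $\mu$ and a set $S$, $\mu(S)=\sum_{\theta\in S}\mu(\theta)$.

\section{Preliminaries}

\subsection{Problem Setting}
A set $\N$ of $K\ge2$ agents considers a set $\Theta$ of $H<\infty$ hypotheses, of which $\tr$ is true. At time $i\ge1$, agent $k$ observes $\xi_{k,i}\sim L_k(\cdot|\tr)$. The vectors $\xi_i$ are i.i.d., with arbitrary dependence among their entries. As in \cite{kbs}, we require
\begin{equation}\label{eq:kl}
D_k(\theta)\triangleq D_{\rm KL}\big(L_k(\cdot|\tr)\,\|\,L_k(\cdot|\theta)\big)<\infty
\end{equation}
for all $k$ and $\theta$. Put
\[
g_{k,i}(\theta)\triangleq\log\frac{L_k(\xi_{k,i}|\theta)}{L_k(\xi_{k,i}|\tr)}.
\]
Since $\E e^{g_{k,i}(\theta)}\le1$ and $\E g_{k,i}(\theta)=-D_k(\theta)$, these variables are integrable.\\

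\noindent\textbf{Network topology:} Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$, with $\sum_\ell a_{\ell k}=1$. The graph of $A=[a_{\ell k}]$ is strongly connected and has at least one self-loop. The matrix $P\triangleq A^\top$ defines a random walk that moves from a listener to a speaker. Its stationary distribution $v\succ0$ is the Perron vector of $A$.

The belief of agent $k$ at time $i$ is a pmf $\mu_{k,i}$ on $\Theta$. \emph{Truth learning} is the event that $\mu_{k,i}(\tr)\to1$ for all $k$.

\begin{assumption}[\textbf{Initial beliefs}]\label{as:prior}
The priors are deterministic, and $\mu_{k,0}(\theta)>0$ for all $k$ and $\theta$.
\end{assumption}
\begin{assumption}[\textbf{Global identifiability}]\label{as:id}
For every $\theta\ne\tr$, some agent has $D_k(\theta)>0$.
\end{assumption}

\subsection{Full Sharing and I.I.D.\ Trends}
When whole beliefs are averaged geometrically, every agent satisfies \cite{nedic,lalitha}
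\begin{equation}\label{eq:full}
\frac1i\log\frac{\mu_{k,i}(\theta)}{\mu_{k,i}(\tr)}\asc-\sum_{\ell}v_\ell D_\ell(\theta).
\end{equation}
The result that we improve concerns the rule \eqref{eq:adapt}--\eqref{eq:combine} below.

\begin{proposition}[\textbf{\cite[Theorem 1]{kbs}}]\label{prop:kbs}
Let Assumption~\ref{as:prior} hold. Suppose that all agents use the same topic $\tau_i$, drawn i.i.d.\ from a pmf $\pi$ and independently of the observations. Then \eqref{eq:full} holds for each $\theta\ne\tr$ with $\pi(\theta)>0$.
\end{proposition}
Our proofs do not use this proposition.

\section{Social Learning Under Individual Topics}
In round $i$, agent $k$ first applies Bayes' rule, which we write as
\begin{equation}\label{eq:adapt}
\psi_{k,i}(\theta)=\mu_{k,i-1}(\theta)\,e^{g_{k,i}(\theta)}/\alpha_{k,i}.
\end{equation}
It then selects a topic $\tau_{k,i}\in\Theta$ and broadcasts that topic and the value $\psi_{k,i}(\tau_{k,i})$. The received messages are completed and combined by
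\begin{align}
\phi^{(k)}_{\ell,i}(\theta)&=\begin{cases}\psi_{\ell,i}(\theta),&\theta=\tau_{\ell,i},\\ \psi_{k,i}(\theta),&\theta\ne\tau_{\ell,i},\end{cases}\\
\mu_{k,i}(\theta)&=\frac1{\beta_{k,i}}\prod_\ell\phi^{(k)}_{\ell,i}(\theta)^{a_{\ell k}}.\label{eq:combine}
\end{align}
Here $\alpha_{k,i}$ and $\beta_{k,i}$ are the normalizing constants. The factor $L_k(\xi_{k,i}|\tr)$ cancels in \eqref{eq:adapt}, so agents do not need to know it. Normalizing $\phi^{(k)}_{\ell,i}$ first, as in \cite{kbs}, has no effect on $\mu_{k,i}$. Thus a \emph{shared trend}, meaning $\tau_{1,i}=\dots=\tau_{K,i}$, gives exactly the update of \cite{kbs}.

The history is described by $\sigma$-fields $\F_0\subseteq\G_1\subseteq\F_1\subseteq\G_2\subseteq\cdots$. The vector $\xi_i$ is $\G_i$-measurable and independent of $\F_{i-1}$. The topics of round $i$ are $\F_i$-measurable.

\begin{assumption}[\textbf{Common topic law}]\label{as:common}
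For all $i$ and $\theta$, the probability $\pi_i(\theta)\triangleq\Prob(\tau_{k,i}=\theta\,|\,\G_i)$ does not depend on $k$.
\end{assumption}

\begin{definition}[\textbf{Silent and persistent hypotheses}]\label{def:ps}
A hypothesis $\theta$ is \emph{silent} if almost surely no agent ever selects it. It is \emph{persistent} if there are $N\ge1$ and $\delta>0$ such that, for all $k$ and $i\ge0$,
\[
\Prob\big(\tau_{k,j}=\theta\text{ for some }i<j\le i+N\,\big|\,\F_i\big)\ge\delta .
\]
\end{definition}

\begin{assumption}[\textbf{Two kinds of hypotheses}]\label{as:two}
Every hypothesis is silent or persistent.
\end{assumption}

Assumptions~\ref{as:common} and \ref{as:two} hold in the model of \cite{kbs} for \emph{every} $\pi$. They hold if the agents draw their topics privately from $\pi$, with no common random key. They also hold for a shared trend that is periodic, or that follows an irreducible Markov chain on a subset of $\Theta$ independently of the data. The law $\pi_i$ may even depend on the current beliefs.

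For the analysis, define the row-stochastic matrix $B_i(\theta)$ by
\begin{equation}\label{eq:B}
[B_i(\theta)z]_k=z_k+\sum_\ell a_{\ell k}\I\{\tau_{\ell,i}=\theta\}(z_\ell-z_k).
\end{equation}
Under Assumption~\ref{as:common},
\begin{equation}\label{eq:EB}
\E[B_i(\theta)\,|\,\G_i]=I+\pi_i(\theta)(P-I).
\end{equation}
The log-beliefs $x_{k,i}(\theta)\triangleq\log\mu_{k,i}(\theta)$ obey
\begin{equation}\label{eq:rec}
x_i(\theta)=B_i(\theta)\big(x_{i-1}(\theta)+g_i(\theta)-\log\alpha_i\big)-\log\beta_i .
\end{equation}
We compare them with the linear recursion
\begin{equation}\label{eq:lin}
z_i(\theta)=B_i(\theta)\big(z_{i-1}(\theta)+g_i(\theta)\big),\qquad z_0(\theta)=0.
\end{equation}
Stochastic matrices do not increase $\|\cdot\|$. Hence
\begin{equation}\label{eq:cmp}
\big\|x_i(\theta)-B_i(\theta)\cdots B_1(\theta)x_0(\theta)-z_i(\theta)\big\|\le R_i,
\end{equation}
where $R_i\triangleq\sum_{j\le i}(\|\log\alpha_j\|+\|\log\beta_j\|)$.

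\section{Main Results}

\subsection{Exponential Rates}
The hypotheses interact in \eqref{eq:rec} through the normalizers. Our first result shows that this interaction dies out, whether or not the agents learn. Let
\[
Q_i\triangleq-v^\top x_i(\tr),\qquad\varphi(s)\triangleq s-1-\log s\ge0 .
\]

\begin{lemma}[\textbf{Normalizers tend to one}]\label{lem:norm}
Under Assumptions~\ref{as:prior} and \ref{as:common}, $Q_i$ is a nonnegative supermartingale, and
\begin{equation}\label{eq:diss}
\E\sum_{i\ge1}\sum_kv_k\big(\varphi(\alpha_{k,i})+\varphi(\beta_{k,i})\big)\le Q_0 .
\end{equation}
Consequently, almost surely, $Q_i$ converges, $x_i(\tr)$ is bounded, $\alpha_{k,i}\to1$, and $\beta_{k,i}\to1$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:norm}.\end{proof}

\begin{theorem}[\textbf{Exponent of every hypothesis}]\label{th:rate}
Let Assumptions~\ref{as:prior} and \ref{as:common} hold. For each agent $k$ and each $\theta\ne\tr$ that is persistent or silent,
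\[
\frac1i\log\frac{\mu_{k,i}(\theta)}{\mu_{k,i}(\tr)}\asc
\begin{cases}-\sum_\ell v_\ell D_\ell(\theta),&\theta\text{ persistent},\\ -D_k(\theta),&\theta\text{ silent}.\end{cases}
\]
The quantity $\frac1i\log\mu_{k,i}(\theta)$ has the same limit.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:rate}.\end{proof}

The first case contains Proposition~\ref{prop:kbs}. The second says that an agent rejects a silent hypothesis with the exponent it would have in isolation, whatever else is discussed. The proofs of Lemma~\ref{lem:norm} and Theorem~\ref{th:rate} also apply to a countably infinite $\Theta$.

\subsection{Undiscussed Hypotheses and Truth Learning}
Under Assumptions~\ref{as:prior}--\ref{as:two}, Theorem~\ref{th:rate} makes agent $k$ reject exponentially fast every wrong hypothesis outside the set
\[
S_k\triangleq\{\theta\ne\tr:\ \theta\text{ is silent and }D_k(\theta)=0\}.
\]
On $S_k$ the agent receives neither evidence nor messages. Call agent $k$ \emph{confused} if $S_k\ne\emptyset$, and let $\C$ be the set of confused agents. Define
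\[
\rho_{k,i}\triangleq\frac{\mu_{k,i}(S_k)}{\mu_{k,i}(\tr)},\qquad T_i\triangleq\sum_{j\le i}\pi_j(\tr).
\]
When $\C\ne\N$, let $u_k$ be the expected number of steps that the walk $P$, started at $k$, takes to reach an agent outside $\C$. That is,
\begin{equation}\label{eq:hit}
u_k=0\ \ (k\notin\C),\qquad u_k=1+\sum_\ell a_{\ell k}u_\ell\ \ (k\in\C).
\end{equation}

\begin{theorem}[\textbf{Laws at zero exponent}]\label{th:silent}
Under Assumptions~\ref{as:prior}--\ref{as:two}, the following hold almost surely for every agent $k$. For $\theta\in S_k$, the fraction $\mu_{k,i}(\theta)/\mu_{k,i}(S_k)$ is constant in $i$. Moreover:
\begin{enumerate}
\item[(a)] If $\tr$ is persistent and $\C\ne\N$, then $\mu_{k,i}(\tr)\to1$ and
\begin{equation}\label{eq:harm}
T_i\,\mu_{k,i}(S_k)\to u_k .
\end{equation}
\item[(b)] If $\tr$ is persistent and $\C=\N$, then $\mu_{k,i}(\tr)\to1/(1+\rho_\infty)$, where the random variable $\rho_\infty\in(0,\infty)$ is the same for all agents. For a shared trend,
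\[
\rho_\infty=\prod_\ell\rho_{\ell,0}^{\,v_\ell}.
\]
\item[(c)] If $\tr$ is silent, then $\mu_{k,i}(\tr)\to1/(1+\rho_{k,0})$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:silent}.\end{proof}

In the model of \cite{kbs}, case (a) gives, for each confused agent,
\begin{equation}\label{eq:harmiid}
1-\mu_{k,i}(\tr)\sim\frac{u_k}{\pi(\tr)\,i}\qquad\text{almost surely}.
\end{equation}
The constant does not involve the priors, and involves the likelihoods only through the set $\C$. The mechanism is indirect. A confused agent hears that a neighbor is more confident in the truth, and renormalization then takes mass away from $S_k$. This correction is quadratic in the remaining mass, which produces the order $1/i$.

The three cases are exhaustive, so they decide when learning occurs.

\begin{corollary}[\textbf{Criterion for truth learning}]\label{cor:iff}
Under Assumptions~\ref{as:prior}--\ref{as:two}, truth learning has probability one if
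\begin{enumerate}
\item[(i)] no agent is confused, or
\item[(ii)] the truth is persistent and some agent is not confused.
\end{enumerate}
Otherwise it has probability zero. All agents learn exponentially fast if and only if (i) holds.
\end{corollary}

The sufficient condition of \cite[Corollary 1]{kbs}, that no wrong hypothesis is silent, is a special case of (i). The example of failed truth sharing in \cite[Sec.~V-B]{kbs} has $\C=\N$. Corollary~\ref{cor:iff} shows that, when the truth is discussed, this is the only obstruction.

\subsection{Agents With Different Interests}\label{sec:het}
We now drop Assumption~\ref{as:common}. In this subsection the topics are independent across agents and time, and independent of the observations. Agent $k$ draws from its own pmf $q_k$, with $q_k(\theta)>0$ for every $\theta$. We use the natural filtration, for which every hypothesis is persistent.

The matrix $\E B_i(\theta)$ is irreducible, with off-diagonal $(k,\ell)$ entry $a_{\ell k}q_\ell(\theta)$. Denote its stationary distribution by $w(\theta)$. If $P$ is reversible, detailed balance gives $w_k(\theta)\propto v_kq_k(\theta)$.

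\begin{theorem}[\textbf{Dichotomy}]\label{th:hetero}
In this setting, under Assumptions~\ref{as:prior} and \ref{as:id}, almost surely one of the following occurs:
\begin{enumerate}
\item[(a)] truth learning takes place and, for all $k$ and $\theta\ne\tr$,
\[
\frac1i\log\frac{\mu_{k,i}(\theta)}{\mu_{k,i}(\tr)}\to-\sum_\ell w_\ell(\theta)D_\ell(\theta);
\]
\item[(b)] $\min_k\mu_{k,i}(\tr)\to0$.
\end{enumerate}
Alternative (a) has positive probability.
\end{theorem}

\begin{corollary}[\textbf{A common law is necessary}]\label{cor:sharp}
Fix $A$, $\tr$, positive priors, and the pmfs $q_k$. The limits \eqref{eq:full} hold for all wrong hypotheses and all likelihoods satisfying \eqref{eq:kl} if and only if $q_1=\dots=q_K$.
\end{corollary}
\begin{proof}[Proofs]See Appendix~\ref{ap:hetero}.\end{proof}

For a shared trend, the truth is never rejected \cite[Theorem 2]{kbs}. Lemma~\ref{lem:norm} extends this to any common law. Without a common law the guarantee fails.

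\begin{theorem}[\textbf{Rejection of the truth}]\label{th:fail}
Let $K=H=3$ and $\tr=3$, with $a_{\ell k}=1/3$ and uniform priors. Let $q_k(k)=1-2\epsilon$ and $q_k(\theta)=\epsilon$ for $\theta\ne k$. Let the observations be binary and independent across agents, with
\[
L_1(1|2)=L_2(1|1)=\frac{1+\epsilon}2
\]
and $L_k(1|\theta)=\epsilon$ for all other pairs $(k,\theta)$. Assumption~\ref{as:id} holds, and yet, as $\epsilon\downarrow0$,
\[
\Prob\Big(\limsup_{i\to\infty}\frac1i\log\mu_{k,i}(\tr)\le-\frac1{20}\text{ for all }k\Big)\to1 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{ap:fail}.\end{proof}

Agents 1 and 2 each mostly discuss a wrong hypothesis that they cannot refute. Agent 3 has no data and hears favorable reports on both, so its belief on the truth shrinks. The other two hear about the truth mainly from agent 3, and follow it.

\section{Examples}
The following values are computed from the theorems.

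Consider first the ten-agent setup of \cite[Table I]{kbs}, with $\tr=1$. The groups $\{1,2\}$, $\{3,4,5\}$, $\{6,7\}$, and $\{8,9,10\}$ cannot separate the truth from hypotheses $2$, $3$, $4$, and $5$, respectively. Take uniform priors and a shared i.i.d.\ trend.
\begin{itemize}
\item If only the truth is discussed, all beliefs on it tend to $1/2$.
\item If $\pi$ has support $\{2,3,4\}$, agents $1$--$7$ learn, and the beliefs of agents $8$--$10$ on the truth tend to $1/2$.
\item If $\pi$ has support $\{1,2\}$, agents $1$ and $2$ are not confused. All ten agents learn, although three hypotheses are never mentioned.
\end{itemize}

Next take a path of agents $0,\dots,n$, with weight $1/3$ on each neighbor and the rest on oneself. Suppose that only agent $0$ is not confused. Solving \eqref{eq:hit} gives $u_k=\frac32k(2n-k+1)$. By \eqref{eq:harmiid}, the last agent has error asymptotic to $3n(n+1)/(2\pi(\tr)i)$.

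Finally, unequal interests can help. Take two agents with all weights $1/2$, and a hypothesis $\theta$ with $D_2(\theta)=0$. If $q_1(\theta)=0.9$ and $q_2(\theta)=0.1$, the exponent on the learning event is $0.9D_1(\theta)$. Full sharing gives $0.5D_1(\theta)$.

\section{Conclusion}
Under a common topic law, each wrong belief follows one of four laws: exponential decay at the network rate, exponential decay at the local rate, decay as $1/T_i$ with a hitting-time constant, or convergence to a positive limit. This describes the model of \cite{kbs} for every trend distribution. It also covers the agent-dependent and Markovian extensions proposed there, when the conditional law is common. Unequal laws change the rate and can lead to rejection of the truth.

We have not characterized the unequal laws and likelihoods for which alternative (b) of Theorem~\ref{th:hetero} has probability zero. Continuous hypothesis sets and finite-time bounds are also not treated.

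\appendices

\section{Proof of Lemma~\ref{lem:norm}}\label{ap:norm}
We have $\alpha_{k,i}=\sum_\theta\mu_{k,i-1}(\theta)e^{g_{k,i}(\theta)}$, so
\begin{equation}\label{eq:Ealpha}
\E[\alpha_{k,i}\,|\,\F_{i-1}]\le1 .
\end{equation}
The inequality of arithmetic and geometric means, applied to \eqref{eq:combine}, gives
\[
\beta_{k,i}\le1+\sum_\ell a_{\ell k}\big(\psi_{\ell,i}(\tau_{\ell,i})-\psi_{k,i}(\tau_{\ell,i})\big)\le2 .
\]
The beliefs $\psi_{k,i}$ are $\G_i$-measurable. By Assumption~\ref{as:common} and $v^\top P=v^\top$,
\begin{equation}\label{eq:Ebeta}
\E[v^\top\beta_i\,|\,\G_i]\le1+\sum_\theta\pi_i(\theta)\,v^\top(P-I)\psi_i(\theta)=1 .
\end{equation}
Also $\alpha_{k,i}\ge\mu_{k,i-1}(\tr)$ and $\beta_{k,i}\ge\min_\ell\psi_{\ell,i}(\tr)$. By induction, all beliefs are almost surely positive, and $\log\alpha_i$, $\log\beta_i$, and $x_i(\tr)$ are integrable.

Since $g_i(\tr)=0$, recursion \eqref{eq:rec} yields
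\begin{align*}
Q_i-Q_{i-1}={}&v^\top\log\alpha_i+v^\top\log\beta_i\\
&-v^\top(B_i(\tr)-I)\log\psi_i(\tr).
\end{align*}
The last term has zero mean given $\G_i$, by \eqref{eq:EB}. Substitute $\log s=s-1-\varphi(s)$ and use \eqref{eq:Ealpha}--\eqref{eq:Ebeta}:
\[
\E\Big[Q_i+\sum_kv_k\big(\varphi(\alpha_{k,i})+\varphi(\beta_{k,i})\big)\,\Big|\,\F_{i-1}\Big]\le Q_{i-1}.
\]
This proves the supermartingale property and, after summation, \eqref{eq:diss}. Hence $Q_i$ converges to a finite limit, and $0\le-x_{k,i}(\tr)\le Q_i/v_k$ is bounded. Finally, \eqref{eq:diss} forces $\varphi(\alpha_{k,i})\to0$ and $\varphi(\beta_{k,i})\to0$, so both normalizers tend to one. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:rate}}\label{ap:rate}
By Lemma~\ref{lem:norm}, $R_i/i\to0$ almost surely. Thus \eqref{eq:cmp} gives $\|x_i(\theta)-z_i(\theta)\|=o(i)$.

If $\theta$ is silent, then $B_i(\theta)=I$ and $z_i(\theta)=\sum_{j\le i}g_j(\theta)$. The strong law gives $z_i(\theta)/i\to-D(\theta)$. If $\theta$ is persistent, \eqref{eq:EB} allows us to apply Lemma~\ref{lem:linear} with $w=v$. This gives $z_i(\theta)/i\to-(v^\top D(\theta))\one$.

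Since $x_i(\tr)$ is bounded, subtracting it does not change these limits. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:silent}}\label{ap:silent}
Throughout, $B_i=B_i(\tr)$, and pathwise statements hold almost surely.

\subsection{Recursion for the Confusion Ratios}
For $\theta\in S_k$ we have $g_{k,i}(\theta)=0$ and $B_i(\theta)=I$. Therefore
\[
\mu_{k,i}(\theta)=\mu_{k,i-1}(\theta)/(\alpha_{k,i}\beta_{k,i}),
\]
and the proportions within $S_k$ never change. Define the $\G_i$-measurable quantities
\begin{align*}
\varepsilon_{k,i}&\triangleq\sum_{\theta\notin S_k\cup\{\tr\}}e^{g_{k,i}(\theta)}\frac{\mu_{k,i-1}(\theta)}{\mu_{k,i-1}(\tr)},\\
f_{k,i}&\triangleq-\log\psi_{k,i}(\tr)=\log(1+\rho_{k,i-1}+\varepsilon_{k,i}).
\end{align*}
Integrability gives $g_{k,i}(\theta)/i\to0$. By Theorem~\ref{th:rate} and Assumptions~\ref{as:id} and \ref{as:two}, $\varepsilon_{k,i}$ then tends to zero exponentially fast. Theorem~\ref{th:rate} also gives
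\begin{equation}\label{eq:murho}
1/\mu_{k,i}(\tr)=1+\rho_{k,i}+o(1).
\end{equation}
Dividing the update of $\mu_{k,i}(S_k)$ by that of $\mu_{k,i}(\tr)$, we obtain
\begin{equation}\label{eq:rho}
\rho_{k,i}=\rho_{k,i-1}\exp\big([(B_i-I)f_i]_k\big).
\end{equation}
If $\tr$ is silent, then $B_i=I$ and $\rho_{k,i}=\rho_{k,0}$. With \eqref{eq:murho}, this proves (c).

\subsection{Limits When the Truth Is Persistent}
We first show that
\begin{equation}\label{eq:liminf}
\liminf_{i\to\infty}\osc x_i(\tr)=0 .
\end{equation}
Take $n$, $c$, and the events $E_i$ from Lemma~\ref{lem:mix}, and fix $m\ge1$. Given $\F_i$, the events $E_i,E_{i+n},\dots,E_{i+(m-1)n}$ all occur with probability at least $\delta^{Km}$. By the conditional Borel--Cantelli lemma \cite[Sec.~12.15]{williams}, applied to disjoint windows, this happens for infinitely many $i$. For such $i$, \eqref{eq:rec} gives
\[
\osc x_{i+mn}(\tr)\le(1-c)^m\osc x_i(\tr)+2(R_{i+mn}-R_i).
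\]
By Lemma~\ref{lem:norm}, $x_i(\tr)$ is bounded and the last term tends to zero. As $m$ is arbitrary, \eqref{eq:liminf} follows.

Suppose that $\C\ne\N$. For $k\notin\C$, \eqref{eq:murho} gives $x_{k,i}(\tr)\to0$. By \eqref{eq:liminf}, $Q_i\to0$ along a subsequence. Since $Q_i$ converges, its limit is zero. Hence all agents learn, and $\rho_i\to0$.

Suppose that $\C=\N$. Put $s_i=\log\rho_i$ and $F(s)=\log(1+e^s)$. We have $0<F'<1$ and $0\le f_{k,i}-F(s_{k,i-1})\le\varepsilon_{k,i}$. By \eqref{eq:rho} and the mean value theorem, $s_{k,i}$ is within $\|\varepsilon_i\|$ of
\[
s_{k,i-1}+\sum_\ell[B_i]_{k\ell}\,\sigma_{k\ell}\,(s_{\ell,i-1}-s_{k,i-1})
\]
for some $\sigma_{k\ell}\in[0,1]$. This is a convex combination of the entries of $s_{i-1}$. Thus $\max_ks_{k,i}$ is nonincreasing and $\min_ks_{k,i}$ is nondecreasing, up to summable errors. Both therefore have finite limits. These limits are equal, by \eqref{eq:murho} and \eqref{eq:liminf}. So all $\rho_{k,i}$ tend to one value $\rho_\infty\in(0,\infty)$.

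For a shared trend, $B_i\in\{I,P\}$. Then \eqref{eq:rho} shows that $v^\top s_i$ is constant, which identifies $\rho_\infty$. This proves (b).

\subsection{The Hitting-Time Law}
It remains to prove \eqref{eq:harm} when $\emptyset\ne\C\ne\N$. Put
\[
t_i=1+T_i,\qquad\gamma_i=\pi_i(\tr)/t_{i-1},\qquad y_i=t_i\rho_i .
\]
By persistence, each agent selects $\tr$ infinitely often. The conditional Borel--Cantelli lemma then gives $t_i\to\infty$. Since $t_i/t_{i-1}=1+\gamma_i\le2$,
\begin{equation}\label{eq:steps}
\sum_i\gamma_i=\infty,\qquad\sum_i\frac{\gamma_i}{t_{i-1}}\le2\sum_i\Big(\frac1{t_{i-1}}-\frac1{t_i}\Big)\le2 .
\end{equation}
By \eqref{eq:rho}, $y_{k,i}=y_{k,i-1}e^{\Delta_{k,i}}$, where
\[
\Delta_{k,i}=\log(1+\gamma_i)+[(B_i-I)f_i]_k .
\]
Both $y_i$ and $u$ vanish outside $\C$ and are positive on $\C$. Define
\[
V(y)=\sum_{k\in\C}v_k\Big(y_k-u_k-u_k\log\frac{y_k}{u_k}\Big)\ge0 .
\]

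Fix $\eta\in(0,1/3]$, to be chosen below. Call round $i$ \emph{good} if
\[
\|\rho_{i-1}\|\le\eta,\qquad1/t_{i-1}\le\eta,\qquad\|\varepsilon_i\|\le t_{i-1}^{-2}.
\]
This event is $\G_i$-measurable. All but finitely many rounds are good, because $\rho_i\to0$, $t_i\to\infty$, $t_{i-1}\le i$, and $\varepsilon_i$ decays exponentially.

Consider a good round. Abbreviate $y=y_{i-1}$, $t=t_{i-1}$, $\gamma=\gamma_i$, and $\Delta_k=\Delta_{k,i}$. The constants below depend only on $A$ and $\C$. We have $|\Delta_k|\le\gamma+\|f_i\|\le1$ and
\[
f_i=\frac yt+O\Big(\frac{1+\|y\|^2}{t^2}\Big),\qquad\|f_i\|^2=O\Big(\frac{1+\|y\|^2}{t^2}\Big).
\]
Now use \eqref{eq:EB}, $\pi_i(\tr)=\gamma t$, and $\gamma\le1/t$. By \eqref{eq:hit}, $[(I-P)u]_k=1$ for $k\in\C$. For such $k$ we get
\[
\E[\Delta_k|\G_i]=-\gamma[(I-P)(y-u)]_k+O\Big(\frac{\gamma(1+\|y\|^2)}t\Big).
\]
Moreover, $B_i=I$ unless some agent selects $\tr$, which has conditional probability at most $K\gamma t$. Hence
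\[
\E[\Delta_k^2|\G_i]\le2\gamma^2+2K\gamma t\|f_i\|^2=O\Big(\frac{\gamma(1+\|y\|^2)}t\Big).
\]
Since $e^\Delta-1-\Delta\le\Delta^2$ for $|\Delta|\le1$,
\[
V(y_i)-V(y)\le\sum_{k\in\C}v_k\big((y_k-u_k)\Delta_k+y_k\Delta_k^2\big).
\]
Write $d=y-u$. Stationarity of $v$ gives
\[
\sum_kv_kd_k[(I-P)d]_k=\frac12\sum_{k,\ell}v_ka_{\ell k}(d_k-d_\ell)^2\ge c_0\|d\|^2 .
\]
Here $c_0>0$ exists because the graph is connected and $d$ vanishes on the nonempty set $\N\setminus\C$. Combining the last four displays,
\[
\E[V(y_i)|\G_i]\le V(y)-c_0\gamma\|d\|^2+\frac{c_1\gamma}t\big(1+\|d\|^3\big).
\]
In a good round, $\|d\|/t\le(1+\|u\|)\eta$. Choose $\eta$ so that $c_1(1+\|u\|)\eta\le c_0/2$. Then
\begin{equation}\label{eq:drift}
\E[V(y_i)|\G_i]\le V(y_{i-1})-\frac{c_0}2\gamma_i\|y_{i-1}-u\|^2+\frac{c_1\gamma_i}{t_{i-1}} .
\end{equation}

We use the Robbins--Siegmund theorem \cite{rs} in the following form. Suppose that $V_{i-1}$, $a_i$, $b_i$ are finite, nonnegative, and $\G_i$-measurable, with $\E[V_i|\G_i]\le V_{i-1}-a_i+b_i$. Then, almost surely on $\{\sum b_i<\infty\}$, $V_i$ converges and $\sum a_i<\infty$.

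Take $V_i=V(y_i)$. In good rounds, take $a_i$ and $b_i$ from \eqref{eq:drift}. In the other rounds, take $a_i=0$ and $b_i=\E[V_i|\G_i]$. This is finite because there are finitely many topic vectors. By \eqref{eq:steps}, $\sum b_i<\infty$. Thus $V(y_i)$ converges and $\sum\gamma_i\|y_{i-1}-u\|^2<\infty$.

As $\sum\gamma_i=\infty$, a subsequence of $y_i$ tends to $u$. Hence $V(y_i)\to0$, and so $y_i\to u$. Since $\mu_{k,i}(\tr)\to1$ and $T_i/t_i\to1$, this is \eqref{eq:harm}. \hfill$\blacksquare$

\section{Proofs of Theorem~\ref{th:hetero} and Corollary~\ref{cor:sharp}}\label{ap:hetero}
Let $r(\theta)=w(\theta)^\top D(\theta)$, which is positive for $\theta\ne\tr$. Lemma~\ref{lem:linear} gives $z_i(\theta)/i\to-r(\theta)\one$ almost surely.

\subsection{The Rate on the Learning Event}
The variables $G_j=\sum_{k,\theta}e^{g_{k,j}(\theta)}\ge1$ are i.i.d., with mean at most $KH$. Let $\eta\le1/2$, and suppose that $\mu_{k,j-1}(\tr)\ge1-\eta$ for all $k$. After \eqref{eq:adapt}, each agent's odds against the truth are at most $2\eta G_j$. Therefore
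\begin{gather*}
1-\eta\le\alpha_{k,j}\le1+2\eta G_j,\\
\frac1{1+2\eta G_j}\le\beta_{k,j}\le1+\sum_\ell\big(1-\psi_{\ell,j}(\tr)\big)\le1+2K\eta G_j .
\end{gather*}
It follows that
\begin{equation}\label{eq:local}
R_j-R_{j-1}\le4K\eta G_j .
\end{equation}
On the learning event, \eqref{eq:local} holds for all large $j$, for each $\eta$. By the strong law, $R_i/i\to0$ on this event. Then \eqref{eq:cmp} gives the rate in (a).

\subsection{The Dichotomy}
The belief profile $\mu_i=(\mu_{k,i})_k$ is a homogeneous Markov chain. Let $h(\mu)$ be the probability of truth learning from a positive initial profile $\mu$.

We first bound $h$ near the truth. Fix $\eta\le1/2$ with $4K^2H\eta<\min_{\theta\ne\tr}r(\theta)$, and set
\[
Y_i=\max_{k,\,\theta\ne\tr}z_{k,i}(\theta)+4K\eta\sum_{j\le i}G_j .
\]
This process does not depend on the priors and tends to $-\infty$. Choose $\epsilon_0>0$ such that the event $\{H\epsilon_0\sup_{i\ge0}e^{Y_i}\le\eta\}$ has probability at least $1/2$.

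Suppose that all initial wrong beliefs are at most $\epsilon_0$. On the event just defined, induction with \eqref{eq:cmp} and \eqref{eq:local} shows that all wrong beliefs at time $i$ are at most $\epsilon_0e^{Y_i}$, and hence that $\mu_{k,i}(\tr)\ge1-\eta$. So $h\ge1/2$ at such profiles.

Next fix $\kappa>0$, and consider all positive profiles with $\min_k\mu_k(\tr)\ge\kappa$. Start from one of them a reference process with a shared, uniform, i.i.d.\ trend. For each $\lambda>0$ there is $C_\lambda$ such that $|\log s|\le\lambda+C_\lambda\varphi(s)$ for all $s>0$. By \eqref{eq:diss}, the reference process satisfies
\[
\E R_n\le2\lambda n+C_\lambda\log(1/\kappa)/\min_kv_k .
\]
Thus $R_n/n\to0$ in probability, uniformly over these profiles.

Since $x_0(\theta)\le0$, \eqref{eq:cmp} gives $x_{k,n}(\theta)\le z_{k,n}(\theta)+R_n$. In the reference process, $z_{k,n}(\theta)/n\to-v^\top D(\theta)<0$ for wrong $\theta$. Hence there is one $n$, valid for all these profiles, at which all wrong beliefs are at most $\epsilon_0$ with probability at least $1/2$.

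Under the actual topic law, each sequence of $n$ unanimous topic vectors has probability at least $q_*^{Kn}$, where $q_*=\min_{k,\theta}q_k(\theta)$. Topics are independent of the observations, so
\[
h(\mu)\ge q_*^{Kn}/4\qquad\text{whenever }\min_k\mu_k(\tr)\ge\kappa .
\]
In particular, learning has positive probability. By L\'evy's zero--one law \cite[Sec.~14.2]{williams}, $h(\mu_i)\to0$ almost surely outside the learning event. There, $\min_k\mu_{k,i}(\tr)$ is eventually below every $\kappa>0$, which is (b). \hfill$\blacksquare$

\subsection{Necessity of a Common Law}
Sufficiency in Corollary~\ref{cor:sharp} is Theorem~\ref{th:rate}. For necessity, let $q(\theta)$ be the vector with entries $q_k(\theta)$. From \eqref{eq:B} and $\sum_ka_{\ell k}v_k=v_\ell$,
\[
v^\top(\E B_i(\theta)-I)z=\sum_kv_kz_k\big[q(\theta)-Pq(\theta)\big]_k
\]
for every $z$. Hence $w(\theta)=v$ if and only if $Pq(\theta)=q(\theta)$. By irreducibility, this means that $q_k(\theta)$ does not depend on $k$.

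If the pmfs are not all equal, they differ at some $\theta\ne\tr$, because each sums to one. Pick $k$ with $w_k(\theta)\ne v_k$. Let agent $k$ distinguish every wrong hypothesis from the truth, and let the others be uninformative. By Theorem~\ref{th:hetero}, with positive probability the exponent of $\theta$ is $w_k(\theta)D_k(\theta)\ne v_kD_k(\theta)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:fail}}\label{ap:fail}
Let $\epsilon<1/24$ and $b=\log(1+1/\epsilon)$. Then $g_{3,i}=0$, and for $k=1,2$,
\[
g_{k,i}(\theta)=(b\,\xi_{k,i}-\log2)\,\I\{\theta=3-k\}.
\]
Call round $i$ \emph{regular} if $\tau_{k,i}=k$ for all $k$. Let $\chi_i$ indicate an irregular round, and let $\zeta_i=\xi_{1,i}+\xi_{2,i}$. We have $\E\chi_i\le6\epsilon$ and $\E\zeta_i=2\epsilon$. In this appendix, oscillations are taken over $\theta$, and ``const'' is a term that does not depend on $\theta$.

\subsection{Differences Between the Agents}
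Put $d_{k,i}(\theta)=\log(\psi_{k,i}(\theta)/\psi_{3,i}(\theta))$. Let $n_i(\theta)$ be the number of agents with topic $\theta$. Since all weights are $1/3$, \eqref{eq:combine} gives
\begin{equation}\label{eq:diff}
\log\frac{\mu_{k,i}(\theta)}{\mu_{3,i}(\theta)}=\Big(1-\frac{n_i(\theta)}3\Big)d_{k,i}(\theta)+\text{const}.
\end{equation}
Adding $g_{k,i+1}(\theta)$ to the right side gives $d_{k,i+1}(\theta)$, up to a constant.

Define $c_1=\log2$ and $c_{i+1}=\frac23c_i+\log2$, so that $\log2\le c_i\le3\log2$. Set
\[
e_i=\max_{k=1,2}\osc\big(d_{k,i}(\theta)+c_i\I\{\theta=3-k\}\big).
\]
The log-ratio of two pmfs is nonnegative somewhere and nonpositive somewhere. Therefore
\begin{equation}\label{eq:dbound}
|d_{k,i}(\theta)|\le\osc d_{k,i}\le e_i+3\log2 .
\end{equation}
Uniform priors give $e_1\le b\zeta_1$. In a regular round $n_i\equiv1$, so $e_{i+1}\le\frac23e_i+b\zeta_{i+1}$. In any round, \eqref{eq:diff} and \eqref{eq:dbound} give
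\[
e_{i+1}\le2(e_i+3\log2)+\tfrac23c_i+b\zeta_{i+1}\le2e_i+6+b\zeta_{i+1}.
\]
Extend the i.i.d.\ sequence $(\chi_i,\zeta_i)$ to all integers, and consider
\[
\hat e_{i+1}=\big(\tfrac23+\tfrac43\chi_i\big)\hat e_i+6\chi_i+b\zeta_{i+1}.
\]
The multiplier has mean at most $\frac23+8\epsilon<1$. Iterating into the past thus gives a nonnegative, stationary, ergodic solution with
\[
\E\hat e_i\le\frac{36\epsilon+2\epsilon b}{1/3-8\epsilon}.
\]
By induction, $e_i\le\hat e_i$ for all $i\ge1$.

\subsection{Drift Away From the Truth}
Let
\[
s_i=\log\frac{\mu_{3,i}(1)\mu_{3,i}(2)}{\mu_{3,i}(3)^2},\qquad s_0=0 .
\]
Write $p=\mu_{3,i-1}=\psi_{3,i}$ and $(\omega_1,\omega_2,\omega_3)=(1,1,-2)$. By \eqref{eq:combine},
\[
s_i-s_{i-1}=\frac13\sum_{k=1,2}\omega_{\tau_{k,i}}\,d_{k,i}(\tau_{k,i}).
\]
By \eqref{eq:dbound}, this is always at least $-3-\frac43e_i$.

In a regular round it equals $\frac13(d_{1,i}(1)+d_{2,i}(2))$. The definition of $e_i$ and the bound $e^{-c_i}\le1/2$ give
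\[
1=\sum_\theta p(\theta)e^{d_{1,i}(\theta)}\le e^{d_{1,i}(1)+e_i}\big(1-p(2)/2\big).
\]
So $d_{1,i}(1)\ge p(2)/2-e_i$, and likewise $d_{2,i}(2)\ge p(1)/2-e_i$.

If $s_{i-1}\ge0$, then $p(3)\le\sqrt{p(1)p(2)}\le(1-p(3))/2$. Hence $p(1)+p(2)\ge2/3$, and a regular round increases $s$ by at least $\frac19-\frac23e_i$. For both kinds of round, therefore,
\begin{equation}\label{eq:sdrift}
s_{i-1}\ge0\ \Longrightarrow\ s_i-s_{i-1}\ge\frac{1-\nu_i}9,
\end{equation}
where $\nu_i=28\chi_i+12\hat e_i$.

The sequence $\nu_i$ is nonnegative, stationary, and ergodic. Its mean $\bar\nu$ tends to zero with $\epsilon$. The maximal ergodic inequality \cite[Sec.~6.2]{durrett} gives
\[
\Prob\Big(\sup_{i\ge1}\frac1i\sum_{j=1}^i\nu_j>1\Big)\le\bar\nu .
\]
Outside this event, induction with \eqref{eq:sdrift} gives $s_i\ge\frac19\sum_{j\le i}(1-\nu_j)\ge0$ for all $i$. The ergodic theorem then gives $\liminf s_i/i\ge(1-\bar\nu)/9$.

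Now $\mu_{3,i}(3)\le e^{-s_i/2}$. By \eqref{eq:diff} and \eqref{eq:dbound}, the log-beliefs of the other agents differ from those of agent 3 by at most $2(\hat e_i+3\log2)$. This is $o(i)$, since $\hat e_i$ is stationary and integrable. With probability at least $1-\bar\nu$, then, all agents satisfy
\[
\limsup_{i\to\infty}\frac1i\log\mu_{k,i}(3)\le-\frac{1-\bar\nu}{18}.
\]
The right side is at most $-1/20$ once $\bar\nu\le1/10$. \hfill$\blacksquare$

\section{Auxiliary Results}
Fix a persistent hypothesis $\theta$, with constants $N$ and $\delta$, and omit $\theta$ from the notation. Assumption~\ref{as:common} is not needed here.

\subsection{Contraction of the Matrix Products}
\begin{lemma}\label{lem:mix}
Let $n=(K-1)N$ and $c=a_*^n$, where $a_*$ is the smallest positive entry of $A$. For each $i$ there is an event $E_i\in\F_{i+n}$, with $\Prob(E_i|\F_i)\ge\delta^K$, on which
\[
\osc(B_{i+n}\cdots B_{i+1}z)\le(1-c)\osc z\quad\text{for all }z .
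\]
\end{lemma}
\begin{proof}
By strong connectivity, we can label the agents so that $a_{11}>0$ and each $k\ge2$ has a parent $p(k)<k$ with $a_{p(k)k}>0$. Split the rounds $i+1,\dots,i+n$ into consecutive blocks of length $N$, labeled $2,\dots,K$. Let $E_i$ be the event that, for each $k\ge2$, agent $p(k)$ selects $\theta$ during block $k$. Successive conditioning gives $\Prob(E_i|\F_i)\ge\delta^{K-1}\ge\delta^K$.

Let $h_j$ be the first column of $B_j\cdots B_{i+1}$, with the empty product equal to $I$. We claim that on $E_i$ we have $h_{k,j}\ge a_*^{j-i}$ from the end of block $k$ onward, and for all $j\ge i$ when $k=1$.

The case $k=1$ follows from $[B_j]_{11}\ge a_{11}$. For $k\ge2$, \eqref{eq:B} gives
\[
h_{k,j}\ge\begin{cases}a_*h_{p(k),j-1},&\tau_{p(k),j}=\theta,\\ a_*h_{k,j-1},&\text{otherwise}.\end{cases}
\]
By induction on $k$, the parent satisfies the bound from the start of block $k$. The first case establishes the bound for $k$ during that block, and both cases preserve it afterward.

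Thus the product is a stochastic matrix whose first column has all entries at least $c$. Such a matrix contracts oscillations by the factor $1-c$.
\end{proof}

\subsection{Law of Large Numbers for the Linear Recursion}
\begin{lemma}\label{lem:linear}
Suppose that a deterministic probability vector $w$ satisfies $w^\top\E[B_i|\G_i]=w^\top$ for all $i$. Then the solution of \eqref{eq:lin} satisfies $z_i/i\asc-(w^\top D)\one$.
\end{lemma}
\begin{proof}
Clip the entries of $g_i$ to $[-M,M]$. Denote the result by $\tilde g_i$, and the corresponding solution of \eqref{eq:lin} by $\tilde z_i$. Put $O_i=\osc\tilde z_i\le2Mi$. Lemma~\ref{lem:mix} gives
\[
O_{i+n}\le(1-c\,\I\{E_i\})O_i+2Mn .
\]
Since $O_i$ is $\F_i$-measurable, Minkowski's inequality yields
\[
(\E O_{i+n}^2)^{1/2}\le(1-c\delta^K)^{1/2}(\E O_i^2)^{1/2}+2Mn .
\]
Hence $\sup_i\E O_i^2<\infty$. In particular $\sum_iO_i^2/i^2<\infty$, and $O_i/i\to0$, almost surely. Next,
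\[
w^\top\tilde z_i=\sum_{j\le i}w^\top\tilde g_j+\sum_{j\le i}w^\top(B_j-I)(\tilde z_{j-1}+\tilde g_j).
\]
The $j$th term of the second sum is $\F_j$-measurable and has zero mean given $\G_j$. Its absolute value is at most $O_{j-1}+2M$. These are martingale differences bounded in $L^2$, so their sum is $o(i)$ almost surely \cite[Ch.~12]{williams}. The strong law for the first sum now gives $\tilde z_i/i\to(w^\top\E\tilde g_1)\one$.

Finally, $\|z_i-\tilde z_i\|\le\sum_{j\le i}\|g_j-\tilde g_j\|$. Therefore, almost surely,
\[
\limsup_{i\to\infty}\big\|z_i/i+(w^\top D)\one\big\|\le2\,\E\|g_1-\tilde g_1\| .
\]
The right side tends to zero as $M\to\infty$ through the integers.
\end{proof}

\end{document}
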